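\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dt}{\widetilde D}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{On Pre-conditioning Gradient-Descent\\ Without Losing the Maximum Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which functions of the Hessian can pre-condition gradient-descent without changing the classifier that it learns. We consider the logistic or exponential loss on linearly separable data, and the pre-conditioner $\varphi(M)$, where $M$ is the Hessian divided by its total sample weight and $\varphi$ is positive and locally Lipschitz. We prove that, for small enough non-summable step-sizes, the method finds the Euclidean maximum-margin direction on every dataset \emph{if and only if $\lambda\varphi(\lambda)$ increases strictly from zero}. When this condition fails, there is a planar dataset on which no step-sizes succeed from the origin. Thus, every power $M^{-\nu}$ with $\nu<1$ has exactly the implicit bias of gradient-descent, as does every damped inverse $(M+\beta I)^{-1}$. Newton's method and eigenvalue clipping do not. The positive result extends to the iteratively pre-conditioned gradient-descent method of Chakrabarti, Gupta and Chopra, run on the rescaled cost with positive damping. It also extends, as convergence to the KKT directions, to smooth homogeneous networks started from a separating point of large norm, when $\varphi(\lambda)=O(\lambda^{-1/2})$ is applied to the Gauss--Newton matrix. Unlike in the earlier maximum-margin results for adaptive methods, the pre-conditioner need not approach a multiple of the identity.
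\end{abstract}

\section{Introduction}

We consider training a binary classifier on $n$ samples that are held by agents connected to a server. Sample $i$ has a \emph{margin} $h_i(x)$, which is its label times the output of the model with parameter $x\in\R^d$. The aggregate cost is
\begin{align}
f(x)=\sum_{i=1}^n\ell(h_i(x)),\qquad \ell(s)=\log(1+e^{-s})\quad\text{or}\quad\ell(s)=e^{-s}. \label{eqn:cost}
\end{align}
For a linear model, $h_i(x)=\ip{a_i}{x}$. If the data are separable, then $f$ has no minimizer and tends to zero along a whole cone of directions. The optimization algorithm therefore decides which classifier is learned. Gradient-descent (GD) selects the \emph{maximum-margin direction}~\cite{soudry}
\begin{align}
u=\arg\max_{\norm{\theta}=1}\Gamma(\theta),\qquad\text{where } \Gamma(\theta)=\min_i h_i(\theta). \label{eqn:margin}
\end{align}
For homogeneous networks, its limit directions are KKT points of the same problem~\cite{lyu}. This \emph{implicit bias} is a standard explanation of why GD generalizes.

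Chakrabarti, Gupta and Chopra~\cite{ipg} accelerate distributed GD by \emph{iterative pre-conditioning}. In their IPG method, the server multiplies the gradient by a matrix that tracks the damped inverse Hessian. They prove fast local convergence to a minimizer with non-singular Hessian, and they observe in logistic regression experiments that the speed-up costs no test accuracy. Their theory does not apply to separable data, where the choice of algorithm matters most for test accuracy. This raises the question that we study: \emph{how far can a pre-conditioner move from GD towards Newton's method before the learned classifier changes?}

Earlier results suggest that it cannot move far. A constant pre-conditioner maximizes the margin in its own norm, and the bias of AdaGrad depends on the initialization~\cite{gunasekar}. Adam without its stability constant maximizes the $\ell_\infty$-margin~\cite{zhang}. RMSProp with a stability constant keeps the Euclidean bias, but its pre-conditioner tends to a multiple of the identity~\cite{wang}. Undamped second-order methods can lose the bias and harm generalization~\cite{kerekes,wadia}. The effect of pre-conditioning in over-parameterized regression is studied in~\cite{amari,ghane}. We know of no earlier result that identifies the bias for the range of Hessian-based pre-conditioners that stay anisotropic between GD and Newton's method.

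We show that one can move arbitrarily close to Newton's method, and we give the exact condition. The reason is that, in the maximum-margin limit, the gradient is an eigenvector of the Hessian, so a function of the Hessian does not rotate it. The work lies in showing that the iterates reach this limit. We use the dual objective with which Ji and Telgarsky analyzed GD~\cite{ji}. Our main observation is that its rate of decrease under pre-conditioning is a covariance between $\lambda$ and $\lambda\varphi(\lambda)$.

\subsection{Summary of our contributions}

\begin{itemize}
\item For linear models, we characterize the locally Lipschitz functions of the rescaled Hessian that preserve the maximum-margin bias (Theorem~\ref{thm:main}). Sufficiency holds in discrete time, for small step-sizes, on every separable dataset and from every initial point. Necessity holds for arbitrary step-sizes.
\item We prove the same bias for the damped IPG recursion on the rescaled cost (Theorem~\ref{thm:ipg}). Its pre-conditioner lags behind the Hessian and need not be symmetric.
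\item We extend both positive results to the late phase of training for smooth homogeneous networks, assuming $\varphi(\lambda)=O(\lambda^{-1/2})$ (Theorem~\ref{thm:net}).
\item For the exponential loss and one damped Newton method, we obtain an absolute step-size and a margin gap of $O(\log(n)/t)$ after $O(\log(n)/\Gamma(u))$ iterations (Theorem~\ref{thm:rate}). We also show that passing from $M^{-\nu}$, $\nu<1$, to $M^{-1}$ can raise the test error from zero to nearly one (Proposition~\ref{prop:test}).
\end{itemize}

\section{Algorithms: spectral and iterative pre-conditioning}

Let the margins be positively homogeneous of degree $L\ge1$, with $L=1$ for linear models. Define
\begin{align*}
G(x)=\sum_i\ell''(h_i(x))\nabla h_i(x)\nabla h_i(x)^T,\quad
W(x)=\sum_i\ell''(h_i(x)),\quad N(x)=W(x)\norm{x}^{2L-2},
\end{align*}
and $M(x)=G(x)/N(x)$. For linear models, $G=\nabla^2f$ and $N=W$. The rescaling is needed because $G$ vanishes with the loss. Without it, a fixed damping term would eventually dominate, and the method would reduce to GD.

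A \emph{filter} is a locally Lipschitz function $\varphi:(0,\infty)\to(0,\infty)$. We write
\[\chi(\lambda)=\lambda\varphi(\lambda).\]
We call $\varphi$ \emph{admissible} if $\chi$ is strictly increasing and $\chi(\lambda)\to0$ as $\lambda\to0$. We set $\varphi(0)=\chi(0)=0$. This convention does not affect the iterates, since $\nabla f$ lies in the range of $M$.

\subsection{Steps in each iteration $t$}

\begin{itemize}
\item {\em Step 1:} The server broadcasts $x(t)$. For IPG it also broadcasts a matrix $K(t)$, where $K(0)$ is arbitrary.
\item {\em Step 2:} Each agent returns the contribution of its samples to $\nabla f$, $W$ and $G$ at $x(t)$. For IPG, it returns its contribution to $GK(t)$ in place of $G$.
\item {\em Step 3:} With a step-size $\delta(t)>0$, the server sets
\begin{align}
x(t+1)=x(t)-\delta(t)K(t)\frac{\nabla f(x(t))}{N(x(t))}. \label{eqn:x}
\end{align}
The \emph{spectral method} uses $K(t)=\varphi(M(x(t)))$.
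\item {\em Step 4:} In the \emph{rescaled IPG method}, the server instead maintains $K(t)$ by
\begin{align}
K(t+1)=K(t)-\alpha\big((M(x(t))+\beta I)K(t)-I\big). \label{eqn:K}
\end{align}
\end{itemize}
For linear models, \eqref{eqn:x}--\eqref{eqn:K} is the iteration of~\cite{ipg} with the cost divided by the current value of $W$.

\subsection{Convergence guarantee}

Unless stated otherwise, the results hold for both losses in~\eqref{eqn:cost}. The proofs are in Appendix~\ref{app}.

\begin{assumption}\label{as:lin}
The margins are $h_i(x)=\ip{a_i}{x}$, and $\gamma:=\max_{\norm\theta=1}\Gamma(\theta)>0$.
\end{assumption}

\begin{assumption}\label{as:step}
The step-sizes satisfy $0<\delta(t)\le\bar\delta$ and $\sum_t\delta(t)=\infty$.
\end{assumption}

\noindent{\bf Notation:}
\begin{itemize}
\item Norms are Euclidean or spectral. We write $r=\norm x$, $\theta=x/r$ and $\tau(t)=\sum_{s<t}\delta(s)$.
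\item For a general model, $a_i=\nabla h_i(\theta)$. We let $B$ bound all $\norm{a_i}$ over the unit sphere.
\item The weights $q_i=\ell''(h_i(x))/W(x)$ form a positive probability vector. We have, or define,
\begin{align}
M=\sum_iq_ia_ia_i^T,\qquad p=\sum_iq_ia_i,\qquad S=M-pp^T,\qquad v=\varphi(M)p,\qquad\bar\lambda=\norm p^2. \label{eqn:not}
\end{align}
\end{itemize}

\begin{lemma}\label{lem:cov}
For any vectors $a_i$ of norm at most $B$ and any positive probability vector $q$, there is a random variable $\Lambda\in[0,B^2]$ such that $p^Tg(M)p=\E[\Lambda g(\Lambda)]$ for every function $g$. In particular, $\E\Lambda=\bar\lambda$, $\ip pv=\E\chi(\Lambda)$, $v^TSv=\Var\chi(\Lambda)$, and
\begin{align}
D:=p^TSv=\E\big[(\Lambda-\bar\lambda)(\chi(\Lambda)-\chi(\bar\lambda))\big]. \label{eqn:D}
\end{align}
\end{lemma}

For a linear model with the exponential loss, one step changes $\norm p^2$ by about $-2\delta D$. For an admissible filter, \eqref{eqn:D} shows that $D\ge0$, with equality only if $p$ is an eigenvector of $M$. This leads to our main result.

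\begin{theorem}\label{thm:main}
Consider the spectral method with a filter $\varphi$.
\begin{itemize}
\item[(a)] Let $\varphi$ be admissible. For every dataset satisfying Assumption~\ref{as:lin} and every $x(0)$, there is $\bar\delta>0$ such that, under Assumption~\ref{as:step},
\begin{align}
f(x(t))\to0\qquad\text{and}\qquad x(t)/\norm{x(t)}\to u. \label{eqn:goal}
\end{align}
\item[(b)] Let $\varphi$ be inadmissible. There is a dataset in $\R^2$ satisfying Assumption~\ref{as:lin} on which, from $x(0)=0$, \eqref{eqn:goal} fails for every sequence of positive step-sizes.
\end{itemize}
\end{theorem}

Part (a) needs no rank or genericity condition on the data, and it allows the condition number of $K(t)$ to diverge. The next theorem shows that the lag in~\eqref{eqn:K} does no harm.

\begin{theorem}\label{thm:ipg}
Consider the rescaled IPG method with $\beta>0$ and $0<\alpha\le1/(B^2+\beta)$. For every dataset satisfying Assumption~\ref{as:lin} and all $x(0)$, $K(0)$, there is $\bar\delta>0$ such that \eqref{eqn:goal} holds under Assumption~\ref{as:step}.
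\end{theorem}

\paragraph{The case of homogeneous networks:}
The following assumption covers bias-free networks of any depth with linear, monomial or squared-ReLU activations.

\begin{assumption}\label{as:net}
The $h_i$ are positively homogeneous of degree $L\ge1$. Away from the origin they have locally Lipschitz gradients, and they are all $C^\infty$ or all semialgebraic.
\end{assumption}

A unit vector $\theta$ is a \emph{KKT direction} if $\Gamma(\theta)>0$ and some convex combination of $\{\nabla h_i(\theta):h_i(\theta)=\Gamma(\theta)\}$ is parallel to $\theta$. Equivalently, $\theta/\Gamma(\theta)^{1/L}$ is a KKT point of $\min\{\norm x^2:h_i(x)\ge1\ \forall i\}$.

\begin{theorem}\label{thm:net}
Let Assumption~\ref{as:net} hold. Consider the spectral method with an admissible filter satisfying $\varphi(\lambda)=O(\lambda^{-1/2})$ as $\lambda\to0$, or the method of Theorem~\ref{thm:ipg}. For every $\gamma_0>0$ there are $r_0,\bar\delta>0$ with the following property. If $\norm{x(0)}\ge r_0$, $\Gamma(\theta(0))\ge\gamma_0$, and Assumption~\ref{as:step} holds, then $f(x(t))\to0$, the margin $\Gamma(\theta(t))$ converges to a limit of at least $\gamma_0/2$, and every limit point of $\theta(t)$ is a KKT direction.
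\end{theorem}

Any parameter that classifies the training set correctly satisfies the initial condition once it is scaled up.

\paragraph{An explicit rate:}
The threshold $\bar\delta$ above depends on the data. If the damping equals the gradient norm, as in the method analyzed by Doikov~\cite{doikov}, then all constants become absolute.

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{as:lin} hold with $\norm{a_i}\le1$, and let $\ell(s)=e^{-s}$. Let $x(0)=0$ and
\[x(t+1)=x(t)-\tfrac1{10}\big(\nabla^2f(x(t))+\norm{\nabla f(x(t))}I\big)^{-1}\nabla f(x(t)).\]
Then, for every $t>80(3+\log n)/\gamma$,
\[\Gamma(\theta(t))\ge\gamma-\frac{80(3+\log n)}{t}.\]
\end{theorem}

The corresponding gap for normalized GD is $O(\log(n)/(\gamma t))$~\cite{ji}, so pre-conditioning removes a factor $1/\gamma$. Momentum methods designed for margin maximization attain $\widetilde O(1/(\gamma t^2))$~\cite{jst}, which we do not improve.

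\section{Examples and test error}

Table~\ref{tab} applies Theorem~\ref{thm:main} to common pre-conditioners. Part (a) only uses $\varphi$ on $(0,B^2]$, which explains the third row.

\begin{table}[h]
\centering
\caption{Whether the maximum-margin bias holds on all separable datasets ($\beta>0$).}\label{tab}
\begin{tabular}{llc}
\toprule
Pre-conditioner & $\varphi(\lambda)$ & Bias preserved\\
\midrule
None (GD) & $1$ & yes\\
Damped inverse & $1/(\lambda+\beta)$ & yes\\
$k$ Richardson steps from zero, $\alpha\le B^{-2}$ & $(1-(1-\alpha\lambda)^k)/\lambda$ & yes\\
Power, $\nu<1$ & $\lambda^{-\nu}$ & yes\\
Power, $\nu\ge1$ (Newton: $\nu=1$) & $\lambda^{-\nu}$ & no\\
GD plus a multiple of the Newton step & $1+\beta/\lambda$ & no\\
Inverse with clipped eigenvalues & $1/\max\{\lambda,\beta\}$ & no\\
\bottomrule
\end{tabular}
\end{table}

The damped and clipped inverses agree within a factor of two, yet they fall on opposite sides. So the bias is not determined by how well the pre-conditioner approximates the inverse Hessian up to constants. For powers, the rescaling only changes the step-size: the plain update $x-\delta(\nabla^2f)^{-\nu}\nabla f$ is \eqref{eqn:x} with $\delta(t)=\delta W^{1-\nu}$.

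The discontinuity at $\nu=1$ can decide the test error. The example below combines two known effects. Newton-type methods interpolate the labels in high dimension~\cite{kerekes}, and such interpolation behaves like least squares on the informative coordinates~\cite{shamir}.

\begin{proposition}\label{prop:test}
For each $\eta\in(0,1)$ there is $\gamma_\eta>0$ such that, for every large $n$, some distribution on a Euclidean unit ball is separable with margin $\gamma_\eta$ and has the following property. With probability at least $1-\eta$ over $n$ samples, the direction $u$ has zero test error. On the same event, every iterate $x(t)$, $t\ge1$, of Newton's method started at the origin, with any positive step-sizes, has zero training error and test error at least $1-\eta$.
\end{proposition}

\section{Summary}

On linearly separable data, a filter of the rescaled Hessian preserves the maximum-margin bias of GD exactly when $\lambda\varphi(\lambda)$ increases strictly from zero. The rescaled and damped IPG recursion preserves it too, which gives theoretical support to the empirical observation in~\cite{ipg}. Our results concern full-batch training, and except in Theorem~\ref{thm:rate} the positive results need a data-dependent bound on the step-size. For networks we obtain KKT directions, which need not maximize the margin globally. We leave open the cases of ReLU networks, and of networks with the powers $1/2<\nu<1$.

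\appendix
\section{Supplemental material}\label{app}

A superscript $+$ denotes the next iteration, and $M^\dagger$ denotes the pseudo-inverse. Positive constants $c,C$ may change from line to line. They never depend on $t$, on $q$, or on the step-sizes, and we always take $\bar\delta\le1$.

Let $e_i=0$ for the exponential loss and $e_i=e^{-h_i(x)}$ for the logistic loss. Then $\ell''(h_i)=e^{-h_i}/(1+e_i)^2$ and $-\ell'(h_i)=(1+e_i)\ell''(h_i)$, so \eqref{eqn:x} reads
\begin{align}
x^+=x+\delta r^{1-L}K\sum_iq_i(1+e_i)a_i. \label{eqn:step}
\end{align}
For both losses, $\log\ell''$ is $1$-Lipschitz and has derivative $-1+O(e^{-s})$.

For IPG we put $\varphi(\lambda)=1/(\lambda+\beta)$, $E=K-\varphi(M)$ and $\rho=1-\alpha\beta$. By~\eqref{eqn:K}, we have $K^+-\varphi(M)=(I-\alpha(M+\beta I))E$, and $\norm{I-\alpha(M+\beta I)}\le\rho$. Hence
\begin{align}
\norm{K(t)}\le\norm{K(0)}+1/\beta,\qquad \norm{E^+}\le\rho\norm E+\beta^{-2}\norm{M^+-M}. \label{eqn:track}
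\end{align}
For the spectral method we put $E=0$.

\subsection{Proof of Lemma~\ref{lem:cov}}

Let $y=\sum_iq_iz_ia_i$ with $z\in\R^n$. This vector lies in the range of $M$. With $\zeta=M^\dagger y$, the Cauchy--Schwarz inequality gives $\ip y\zeta\le\norm z_\infty(\zeta^TM\zeta)^{1/2}=\norm z_\infty\ip y\zeta^{1/2}$. Thus
\begin{align}
y^TM^\dagger y\le\norm z_\infty^2. \label{eqn:lev}
\end{align}
Let $P_\lambda$ be the spectral projectors of $M$. Give each eigenvalue $\lambda>0$ the probability $\norm{P_\lambda p}^2/\lambda$. By~\eqref{eqn:lev} with $y=p$, these probabilities sum to at most one. Put the remaining mass at $0$. Then $p^Tg(M)p=\E[\Lambda g(\Lambda)]$. In particular, $\ip pv=\E\chi(\Lambda)$, $p^TMv=\E[\Lambda\chi(\Lambda)]$ and $v^TMv=\E[\chi(\Lambda)^2]$. Substituting $S=M-pp^T$ finishes the proof. \qed

\subsection{Two preliminary estimates}

\begin{lemma}\label{lem:est}
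Let $\varphi$ be admissible and $0<b\le B$. Suppose that either (A) the vectors $a_i$ are fixed, or (B) $\varphi(\lambda)=O(\lambda^{-1/2})$ and the $a_i$ range over the ball of radius $B$. The following bounds hold uniformly whenever $\norm p\ge b$.
\begin{itemize}
\item[(i)] If $y=\sum_iq_iz_ia_i$, then $\norm{\varphi(M)y}\le C\norm z_\infty$. If also $\norm y\ge b$ and $\norm z_\infty\le Z$, then $\ip y{\varphi(M)y}\ge c_Z>0$.
\item[(ii)] $v^TSv\le CD$.
\item[(iii)] For each $\eta>0$ there is $C_\eta$ such that $\norm{v-\varphi(\bar\lambda)p}\le\eta+C_\eta D$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We use the Dikin--Stewart--Todd theorem~\cite{stewart}: if $A$ has full column rank, then $(A^TQA)^{-1}A^TQ$ is bounded over all positive diagonal matrices $Q$. In case (A), we apply it within the span of the $a_i$ and get $\norm{M^\dagger y}\le C\norm z_\infty$. The first claim follows since $\varphi(M)y=\chi(M)M^\dagger y$. In case (B), \eqref{eqn:lev} gives $\norm{\varphi(M)y}^2\le\norm z_\infty^2\sup_{\lambda\le B^2}\lambda\varphi(\lambda)^2$.

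Let $\Pi$ be the spectral projector of $M$ on $(0,\sigma]$. By~\eqref{eqn:lev}, $\norm{\Pi y}^2\le\sigma Z^2\le b^2/2$ for a small fixed $\sigma$. Then $\ip y{\varphi(M)y}\ge(b^2/2)\min_{[\sigma,B^2]}\varphi$.

(ii) The function $\chi$ is bounded on $[0,B^2]$ and Lipschitz on $[b^2/2,B^2]$, and $\bar\lambda\ge b^2$. So $|\chi(\lambda)-\chi(\bar\lambda)|\le C|\lambda-\bar\lambda|$ on $[0,B^2]$. Since $\chi$ is increasing, $\Var\chi(\Lambda)\le\E(\chi(\Lambda)-\chi(\bar\lambda))^2\le CD$.

(iii) By strict monotonicity and compactness, $(\lambda-\lambda')(\chi(\lambda)-\chi(\lambda'))$ has a positive minimum over $\lambda,\lambda'\in[0,B^2]$ with $|\lambda-\lambda'|\ge\zeta$. Hence, for each $\zeta>0$,
\[\Pr(|\Lambda-\bar\lambda|\ge\zeta)\le C_\zeta D.\]
Let $\sigma\le b^2/2$. Then $\norm{\varphi(\bar\lambda)\Pi p}\le C\sqrt\sigma$. In case (A), $\norm{\Pi v}\le\chi(\sigma)\norm{M^\dagger p}\le C\chi(\sigma)$. In case (B), $\norm{\Pi v}^2\le C\Pr(\Lambda\le b^2/2)\le CD$. Since $\varphi$ is Lipschitz on $[\sigma,B^2]$,
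\[\norm{(I-\Pi)(v-\varphi(\bar\lambda)p)}^2=\E\big[\Lambda(\varphi(\Lambda)-\varphi(\bar\lambda))^2;\Lambda>\sigma\big]\le C_\sigma(\zeta^2+C_\zeta D).\]
Choose $\sigma$ small, then $\zeta$ small, and use $\sqrt{CD}\le\eta'+CD/\eta'$ for a small $\eta'>0$.
\end{proof}

\begin{lemma}\label{lem:tilt}
Let $s\in\R^d$ satisfy $B\norm s\le1/2$, and let $\xi\in\R^n$. Put $V=s^TSs$, $Z=\sum_iq_ie^{-\ip{a_i}s+\xi_i}$ and $q_i'=q_ie^{-\ip{a_i}s+\xi_i}/Z$. Then
\begin{gather*}
-\log Z\ge\ip ps-2V-\norm\xi_\infty,\qquad\norm{q'-q}_1\le2\sqrt V+\norm\xi_\infty,\\
\Big\lVert\sum_iq_i'a_i-p+Ss\Big\rVert\le3BV+B\norm\xi_\infty.
\end{gather*}
\end{lemma}

\begin{proof}
First let $\xi=0$. Put $X_i=\ip{a_i}s$ and $q^\omega_i\propto q_ie^{-\omega X_i}$ for $\omega\in[0,1]$. Since $|X_i|\le1/2$, we have $q^\omega_i\le eq_i$, and so $\Var_\omega X\le eV$. The second derivative of the log-normalizer is $\Var_\omega X$. Next, $\norm{\partial_\omega q^\omega}_1=\E_\omega|X-\E_\omega X|\le\sqrt{eV}$. Finally, $\E_\omega a$ has derivative $-Ss$ at $\omega=0$, and its second derivative $\E_\omega[(a-\E_\omega a)(X-\E_\omega X)^2]$ has norm at most $2eBV$. Taylor's formula gives the three bounds. A further tilt by $\xi$ changes $\log Z$ by at most $\norm\xi_\infty$. By the same derivative formula, it changes the weights by at most $\norm\xi_\infty$ in $\ell_1$.
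\end{proof}

\subsection{The late phase, and proof of Theorem~\ref{thm:net}}

\begin{lemma}\label{lem:late}
Theorem~\ref{thm:net} holds. Under Assumption~\ref{as:lin}, its conclusion holds for every admissible filter. For IPG, $r_0$ and $\bar\delta$ depend on $K(0)$ only through a bound on its norm.
\end{lemma}

We prove the lemma in four steps. The last step adapts a standard argument from stochastic approximation~\cite{bhs}, which was applied to homogeneous networks in~\cite{ss}. Write
\[\eps=r^{-L},\qquad\Psi=-\log W,\qquad w=Kp=v+Ep.\]
In Steps 1--3, $x$ lies in the region $\mathcal R=\{\Gamma(\theta)\ge\gamma_0/2,\ r\ge r_1\}$, where $r_1$ is a large constant.

\paragraph{Step 1:} We expand one iteration. For $s\ge0$ we have $e^{-s}/4\le\ell''(s)\le e^{-s}$. Together with Euler's identity $\ip{a_i}\theta=Lh_i(\theta)$, this gives
\begin{align}
\Psi=r^L\Gamma(\theta)+O(1),\qquad q_i\le4e^{-r^L(h_i(\theta)-\Gamma(\theta))},\qquad\ip p\theta=L\Gamma(\theta)+O(\eps). \label{eqn:basic}
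\end{align}
So $\norm p\ge\gamma_0/4$, and Lemma~\ref{lem:est} applies. Also $e^{-h_i(x)}=O(\eps)$. By \eqref{eqn:step}, \eqref{eqn:track} and Lemma~\ref{lem:est}(i), we have $\norm w\le C$ and $x^+=r\big(\theta+\delta\eps(w+O(\eps))\big)$. Therefore
\begin{align}
\theta^+=\theta+O(\delta\eps),\qquad a_i^+=a_i+O(\delta\eps),\qquad\eps^+=\eps\big(1-L\delta\eps\ip\theta w+O(\delta\eps^2)\big). \label{eqn:slow}
\end{align}
On the segment from $x$ to $x^+$ we have $\nabla h_i=r^{L-1}(a_i+O(\delta\eps))$. So $h_i$ changes by $\delta\ip{a_i}w+O(\delta\eps)$, and $\log\ell''(h_i)$ changes by $-\delta\ip{a_i}w+O(\delta\eps)$. For small $\bar\delta$, we may apply Lemma~\ref{lem:tilt} with $s=\delta w$ and $\xi=O(\delta\eps)$. Using $\norm{Sw}^2\le B^2w^TSw$, we obtain
\begin{align}
C\delta\ge\Psi^+-\Psi&\ge\delta\ip pw-2\delta^2w^TSw-C\delta\eps, \label{eqn:psi}\\
\norm{p^+}^2&\le\norm p^2-2\delta\,p^TSw+C\delta^2w^TSw+C\delta\eps, \label{eqn:p}\\
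\norm{M^+-M}&\le C\delta\big((w^TSw)^{1/2}+\eps\big). \label{eqn:M}
\end{align}

\paragraph{Step 2:} We bound the misalignment of $w$ and $p$ by the decrease of a bounded potential. Let
\[U=\norm p^2+\norm E^2,\qquad\Dt=D+\norm E^2.\]
By Lemma~\ref{lem:est}(ii)--(iii), for every $\eta>0$,
\begin{align}
w^TSw\le C\Dt,\qquad\norm{w-\varphi(\bar\lambda)p}\le\eta+C_\eta\Dt. \label{eqn:align}
\end{align}
We claim that, for a small $\bar\delta$ that does not depend on $\eta$,
\begin{align}
U^+\le U-\tfrac12\delta\Dt+C\delta\eps. \label{eqn:U}
\end{align}
For the spectral method, $p^TSw=D$ and the claim follows from~\eqref{eqn:p}. For IPG, $\chi'\ge\beta/(B^2+\beta)^2$, so $p^TSp=\Var\Lambda\le CD$. Thus $|p^TSEp|\le C\sqrt D\norm E$, which gives $2p^TSw\ge D-C\norm E^2$. Squaring \eqref{eqn:track} and using \eqref{eqn:M} gives $\norm{E^+}^2\le\rho\norm E^2+C\delta^2(\Dt+\eps^2)$. Adding this to \eqref{eqn:p},
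\[U^+-U\le-\delta D-(1-\rho-C\delta)\norm E^2+C\delta^2\Dt+C\delta\eps,\]
and \eqref{eqn:U} follows.

Next, $\ip pv\ge c$ by Lemma~\ref{lem:est}(i). For IPG, \eqref{eqn:track} and \eqref{eqn:M} give $\norm{E(t)}\le\rho^t\norm{E(0)}+C\bar\delta$. So $\ip pw\ge c/2$, except possibly in a bounded number of initial iterations. By \eqref{eqn:psi}, for small $\bar\delta$ and large $r_1$,
\begin{align}
c\tau(t)-C\le\Psi(t)-\Psi(0)\le C\tau(t)\qquad\text{if }x(0),\dots,x(t-1)\in\mathcal R. \label{eqn:grow}
\end{align}
From now on, $\bar\delta$ and $r_1$ are fixed.

\paragraph{Step 3:} We construct a corrected margin that increases away from the KKT directions. Let $p^\perp=p-\ip p\theta\theta$. By \eqref{eqn:basic}--\eqref{eqn:psi} and \eqref{eqn:align}, for every $\eta>0$,
\begin{align*}
\eps^+\Psi^+-\eps\Psi&\ge\delta\eps\big(\ip pw-\ip p\theta\ip\theta w-C\Dt-C\eps\big)\\
&\ge\delta\eps\big(c_0\norm{p^\perp}^2-\eta-C_\eta\Dt-C\eps\big),
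\end{align*}
where $c_0>0$ is a lower bound on $\varphi(\bar\lambda)$. By \eqref{eqn:slow} and \eqref{eqn:U}, $\eps^+U^+-\eps U\le-\frac12\delta\eps\Dt+C\delta\eps^2$. So $F_\eta=\eps\Psi-2C_\eta\eps U$ satisfies
\begin{align*}
|F_\eta-\Gamma(\theta)|\le C'_\eta\eps,\qquad F_\eta^+-F_\eta\ge\delta\eps\big(c_0\norm{p^\perp}^2-\eta-C'_\eta\eps\big).
\end{align*}

Let $\mathcal Z$ be a compact set of unit vectors with $\Gamma\ge\gamma_0/2$ that contains no KKT direction. Then $\norm{p^\perp}$ is bounded away from zero for $\theta\in\mathcal Z$ and large $r$. Otherwise, we could pass to a limit $(\theta,q)$ with $p^\perp=0$. By~\eqref{eqn:basic}, this $q$ would be supported on $\{i:h_i(\theta)=\Gamma(\theta)\}$, making $\theta$ a KKT direction. Choosing $\eta$ small, we obtain a function $F=F_\eta$ and constants $c_{\mathcal Z},r_{\mathcal Z}>0$ such that
\begin{align}
F=\Gamma(\theta)+O(\eps),\qquad F^+-F\ge c_{\mathcal Z}\,\delta\eps\quad\text{whenever }\theta\in\mathcal Z\text{ and }r\ge r_{\mathcal Z}. \label{eqn:F}
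\end{align}

\paragraph{Step 4:} A KKT direction with active set $J$ yields a critical point of $(\theta,q)\mapsto\sum_{i\in J}q_ih_i(\theta)$ on the product of the sphere and the hyperplane $\sum_{i\in J}q_i=1$. The critical value is $\Gamma(\theta)$. The critical values of a $C^\infty$ function form a null set by Sard's theorem, and those of a $C^1$ semialgebraic function form a finite set~\cite{bdls}. Moreover, the KKT directions with $\Gamma\ge\gamma_0/2$ form a compact set. Hence every open interval in $(\gamma_0/2,\infty)$ contains a \emph{regular interval}, by which we mean an interval $[g_1,g_2]$, $g_1<g_2$, that contains the margin of no KKT direction.

Apply \eqref{eqn:F} with $\mathcal Z=\{g_1\le\Gamma\le g_2\}$. One step changes $\Gamma(\theta)$ by $O(\eps)$, and $F$ does not decrease in steps taken from $\mathcal Z$. So, while $r$ stays above a threshold that depends on the interval, $\Gamma(\theta(t))$ cannot cross a regular interval downwards.

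Fix a regular interval $[g_1,g_2]\subset(\gamma_0/2,\gamma_0)$. Up to and including the first time at which $\Gamma(\theta(t))<g_1$ or $r(t)<r_1$, \eqref{eqn:basic} and \eqref{eqn:grow} give $r(t)^L\ge c\,r(0)^L-C$. For large $r_0$, this keeps $r(t)$ above both $r_1$ and the threshold of the interval. So there is no such time, and the iterates stay in $\mathcal R$.

Now \eqref{eqn:basic} and \eqref{eqn:grow} give $r(t)\to\infty$, $f(x(t))\to0$ and $r(t)^L\le C(r(0)^L+\tau(t))$. The last bound implies $\sum_t\delta(t)\eps(t)=\infty$. The sequence $\Gamma(\theta(t))$ converges, since otherwise it would cross some regular interval downwards infinitely often.

Finally, suppose that a limit point $\theta^*$ is not a KKT direction. Choose $\sigma>0$ so that the set $\mathcal Z=\{\norm{\theta-\theta^*}\le2\sigma,\ \Gamma\ge\gamma_0/2\}$ contains no KKT direction. After each visit within distance $\sigma$ of $\theta^*$, by \eqref{eqn:slow}, the direction stays in $\mathcal Z$ until $\sum\delta\eps$ has grown by $\sigma/C$. By~\eqref{eqn:F}, $F$ gains at least $c_{\mathcal Z}\sigma/C$ after each late visit. This contradicts the convergence of $F=\Gamma(\theta)+O(\eps)$. \qed

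\subsection{Proof of Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:ipg}}

We show that the iterates reach the late phase. On $\mathcal L=\{f\le f(x(0))+1\}$ the margins are bounded below. So $e_i\le C$ there, and $\ell(h_i)$ and $\ell''(h_i)$ are within constant factors of $e^{-h_i}$.

Let $y=-\nabla f/W=\sum_iq_i(1+e_i)a_i$. Taking inner products with $u$ gives $\norm y,\norm p\ge\gamma$. By Lemma~\ref{lem:est}(i) and \eqref{eqn:track}, we have $\norm{Ky}\le C$ and $\ip y{\varphi(M)y}\ge c$ on $\mathcal L$. As $\log\ell''$ is Lipschitz, each step from $\mathcal L$ has $\norm{M^+-M}\le C\delta$. For IPG, \eqref{eqn:track} then gives $\norm{E(t)}\le\rho^t\norm{E(0)}+C\bar\delta$. Thus there is $t_1$, the same for all small $\bar\delta$, such that $\ip y{Ky}\ge c/2$ for $t\ge t_1$ while the iterates remain in $\mathcal L$. The first $t_1$ steps move $x$ by $O(t_1\bar\delta)$, so they stay in $\mathcal L$ for small $\bar\delta$.

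Along each step the Hessian has norm at most $CW$. So, for $t\ge t_1$ and small $\bar\delta$,
\[f(x^+)\le f(x)-\delta W\ip y{Ky}+C\delta^2W\le(1-c\delta)f(x).\]
By induction, the iterates stay in $\mathcal L$ and $f(x(t))\le Ce^{-c\tau(t)}$. Hence $\min_ih_i(x(t))\ge c\tau(t)-C$, while $r(t)\le C(1+\tau(t))$. It follows that $r(t)\to\infty$, and that eventually $\Gamma(\theta(t))\ge\gamma_0$ for a constant $\gamma_0>0$ that does not depend on the step-sizes.

Decrease $\bar\delta$ as Lemma~\ref{lem:late} requires for this $\gamma_0$, and apply that lemma from a late iteration. Every limit point of $\theta(t)$ is then a KKT direction. For linear margins the problem $\min\{\norm x^2:h_i(x)\ge1\ \forall i\}$ is strictly convex, so $u$ is the only KKT direction. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}

\paragraph{Case 1: $\chi$ is not injective on $(0,\infty)$.}
Let $\chi(\lambda_1)=\chi(\lambda_2)$ with $\lambda_1>\lambda_2>0$. Put $\mu_\pm=(\lambda_1\pm\lambda_2)/2$. Choose $b_1,b_2\in\R^2$ with $\norm{b_1}^2=\norm{b_2}^2=\mu_+$ and $\ip{b_1}{b_2}=\mu_-$, and choose $n$ with $\mu_-\sqrt{n-1}>\mu_+$. The data are $n-1$ copies of $a=\sqrt{n/(n-1)}\,b_1$ and one copy of $a'=\sqrt n\,b_2$. Then $\ip a{a'}>\norm a^2$. So $u=a/\norm a$, and $\ip{a'}u>\ip au$.

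Let $z$ solve $\ip az=\ip{a'}z=1$, so that $Mz=p$. If $x$ is a multiple of $z$, then all margins are equal and $q$ is uniform. In that case $M=b_1b_1^T+b_2b_2^T$ has eigenvalues $\lambda_1,\lambda_2$, and so $\varphi(M)=\chi(\lambda_1)M^{-1}$. By~\eqref{eqn:step}, the step is a positive multiple of $z$. Thus all iterates lie on the ray through $z$, which does not contain $u$.

\paragraph{Case 2: $\chi$ is injective on $(0,\infty)$.}
Then $\chi$ is strictly monotone there. Since $\varphi$ is positive and inadmissible, $\chi_0=\lim_{\lambda\downarrow0}\chi(\lambda)$ lies in $(0,\infty]$. Take $a_1=(1,0)$ and $a_2=(2,-1)$, so that $u=(1,0)$.

Suppose that \eqref{eqn:goal} holds. Then $r\to\infty$, $h_1\to\infty$ and $h_2-h_1\to\infty$. So $q\to(1,0)$, and the invertible matrix $M$ tends to $\operatorname{diag}(1,0)$. Let $z(t)$ solve $\ip{a_i}{z(t)}=1+e_i$ for $i=1,2$. Then $z(t)\to(1,1)$, and by~\eqref{eqn:step} the step is $\delta(t)\chi(M)z(t)$. The components of $z(t)$ in the two eigenspaces of $M$ tend to $(1,0)$ and $(0,1)$. Hence the direction of the step converges to that of $(\chi(1),\chi_0)$, or to $(0,1)$ if $\chi_0=\infty$. The path has infinite length, so $\theta(t)$ has the same limit. This limit differs from $u$, a contradiction. \qed

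\subsection{Proof of Theorem~\ref{thm:rate}}

Here $W=f$, and the step is $s=\delta v$ with $\delta=1/10$ and $\varphi(\lambda)=1/(\lambda+\beta)$, where $\beta=\norm p\in[\gamma,1]$ depends on $t$. So $\bar\lambda=\beta^2$ and $\norm v\le1$. Let $\kappa(\lambda)=\varphi(\lambda)/(1+\beta)$. Then
\[\chi(\lambda)-\chi(\bar\lambda)=\kappa(\lambda)(\lambda-\bar\lambda)=-\beta\big(\varphi(\lambda)-\varphi(\bar\lambda)\big),\qquad\kappa(\lambda)\le1/\beta,\qquad\lambda\kappa(\lambda)\le1.\]
By Lemma~\ref{lem:cov}, $D=\E[\kappa(\Lambda)(\Lambda-\bar\lambda)^2]$. Thus $Y=\chi(\Lambda)-\chi(\bar\lambda)$ satisfies $\E Y^2\le D/\beta$ and $\E[\Lambda Y^2]\le D$. Since $Sv=(\chi(M)-\E\chi(\Lambda))p$, we obtain
\begin{align}
v^TSv\le D/\beta,\qquad\norm{Sv}^2=\E[\Lambda(Y-\E Y)^2]\le4D,\qquad\norm{v-\varphi(\bar\lambda)p}^2\le D/\beta^2. \label{eqn:three}
\end{align}
Lemma~\ref{lem:tilt} with $\xi=0$ now gives
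\[\beta^+\le\norm{p-\delta Sv}+3\delta^2D/\beta\le\beta-(\delta-5\delta^2)D/\beta=\beta-\delta D/(2\beta).\]
Summing this inequality, and also its logarithmic form, gives
\begin{align}
\sum_t\delta D/\beta\le2,\qquad\sum_t\delta D/\beta^2\le2\log(1/\gamma). \label{eqn:sums}
\end{align}

The vector $y=\varphi(\bar\lambda)p$ has norm $1/(1+\beta)\ge1/2$. Also $\norm{v-y}^2\ge2\norm y(\norm v-\ip pv/\beta)$. By~\eqref{eqn:three},
\[\ip pv\ge\gamma\norm v-D/\beta,\qquad\norm v\ge\tfrac12-\sqrt D/\beta\ge\tfrac14-D/\beta^2.\]
Let $P(t)\ge\norm{x(t)}$ be the length of the path up to iteration $t$. By Lemma~\ref{lem:tilt}, $\Psi=-\log f$ gains at least $\gamma\norm s-1.2\,\delta D/\beta$ per step. With \eqref{eqn:sums} and $\Psi(0)=-\log n$,
\[\min_ih_i(x(t))\ge\Psi(t)\ge\gamma P(t)-3-\log n,\qquad P(t)\ge t/40-2\log(1/\gamma).\]
If $t>80(3+\log n)/\gamma$, then $t\ge160\log(1/\gamma)$, so $P(t)\ge t/80$. The lower bound on the margins is then positive. Dividing it by $P(t)\ge\norm{x(t)}$ proves the theorem. \qed

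\subsection{Proof of Proposition~\ref{prop:test}}

Let $\epsilon\le1/10$ be small in terms of $\eta$, and put $\sigma=\epsilon/10$. The label is a random sign, and the feature vector is the label times $a=(s,\sigma\mathbf e_j)\in\R^2\times\R^J$. Here $\mathbf e_j$ is a uniformly random coordinate vector. Independently, $s$ equals $(1/2,0)$ or $(0,1/2)$ with probability $\eta/4$ each, and $s_0=\epsilon(1,-2)$ otherwise. The unit vector $(3,1,0,\dots,0)/\sqrt{10}$ has margin $\gamma_\eta=\epsilon/\sqrt{10}>2\sigma$.

Take $n$ large, and then $J$ large. With probability at least $1-\eta$, the sampled indices $j$ are distinct, all three values of $s$ occur, and the first two have frequencies $\pi_1,\pi_2\ge\eta/8$. We work on this event.

The shortest vector $x^*$ with all training margins at least one is a positive multiple of $u$, and $\norm{x^*}\le1/\gamma_\eta$. Every point of the support is within distance $2\sigma$ of a training point. Its margin under $x^*$ is therefore at least $1-2\sigma/\gamma_\eta>0$.

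The $a_i$ are linearly independent. Let $z$ be the shortest vector with $\ip{a_i}z=1$ for all $i$. Then $M^\dagger p=z$. As in Case 1 above, every Newton iterate with $t\ge1$ is a positive multiple of $z$, and so has zero training error. Eliminating the last $J$ coordinates shows that the first two coordinates $\hat z$ of $z$ minimize $\sigma^2\norm{\hat z}^2+\sum_i(1-\ip{s_i}{\hat z})^2$. The normal equations are
\[\big(\tfrac14\operatorname{diag}(\pi_1,\pi_2)+O(\epsilon^2)\big)\hat z=\tfrac12(\pi_1,\pi_2)^T+O(\epsilon).\]
So $\hat z=(2,2)+O(\epsilon/\eta)$, and $\ip{s_0}{\hat z}<0$ for small $\epsilon$. Every test point with $s=s_0$ and an unseen index is misclassified. The test error is thus at least $1-\eta/2-n/J\ge1-\eta$. \qed

\end{document}
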